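\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}

\title{Predicting Large Stepsize Gradient Descent for\\ Separable Logistic Regression Is PSPACE-Complete,\\ Even with a Large Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On linearly separable data, gradient descent (GD) with a large constant stepsize $\eta$ minimizes the logistic loss after an unstable phase in which the loss oscillates. For $n$ examples with a fixed margin $\gamma$, this phase is known to last $O(n(\ln\eta)^{1/\gamma^2})$ steps. We show that it can execute an arbitrary program for $\Omega((\ln\eta)^{\lfloor1/\gamma^2\rfloor-6})$ steps. The data are explicit and have $O(\ln\eta)$-bit entries, the execution tolerates rounding errors, and one dataset works for every stepsize in a window $[H,H^2]$. It follows that GD with stepsize $1/\epsilon$ is not a polynomial-time method for reaching loss $\epsilon$. Predicting the classifier it learns, even to within a constant angle, is PSPACE-complete. Both results hold at inverse-polynomial margin, where the perceptron runs in polynomial time. Under the strong exponential time hypothesis, no prediction algorithm improves on the leading exponent $1/\gamma^2$ obtained by running GD itself. The proof uses a cycle of three large steps in which the curvature of the loss removes errors before they can be amplified a second time.
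\end{abstract}

\section{Introduction}

Gradient descent with a constant stepsize $\eta$ minimizes a loss $L$ by the iteration
\begin{equation}
\w_{t+1}=\w_t-\eta\nabla L(\w_t).\tag{GD}
\end{equation}
A small stepsize makes the loss decrease at every step. Neural networks are often trained with much larger stepsizes, at the \emph{edge of stability}, where the loss oscillates \citep{cohen21}. A theory of this regime should tell us when the oscillations end and which model they leave behind.

The standard test case is logistic regression on linearly separable data,
\begin{equation}
L(\w):=\frac1n\sum_{i=1}^n\ln\big(1+\exp(-y_i\ip{\V x_i}{\w})\big),\qquad \w_0=\V0 .\label{eq:loss}
\end{equation}
\citet{wu24} proved that GD leaves its unstable phase within $O(\eta)$ steps. \citet{crawshaw} described the oscillations in two dimensions and removed the dependence on $\eta$ there. In general dimension, \citet{gong} bounded the length of the phase by a power of $\ln\eta$, with an exponent of about $\gamma^{-2}$ for margin $\gamma$. \citet{wen} showed that powers of $\ln\eta$ do occur, in exact arithmetic and for real-valued data chosen separately for each stepsize.

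The bound of \citet{gong} counts the oscillations without describing them, and it is exponential in $\gamma^{-2}$. This leaves two questions. Can a run be that long on an actual computer, where the data are short, the arithmetic is rounded, and the stepsize is not matched to the data? And could a finer analysis tell us the outcome of a run more cheaply than performing it?

There are reasons to expect benign answers. Misclassification occurs at fewer than $4n\gamma^{-2}$ steps of the unstable phase \citep[Lemma~3.1]{gong}. At the other steps, a long update magnifies errors by roughly its own length, and yet the iterate must land close to the decision boundary of some example for the phase to continue. Long unstable phases therefore look like coincidences that rounding would destroy. We show that they can be stable, and that they can be programmed.

\begin{itemize}[leftmargin=*]
\item \textbf{The unstable phase executes arbitrary programs.} We compile a program into a dataset on which GD performs one instruction every three steps. At margin $q^{-1/2}$ it can perform order $(\ln\eta)^{q-6}$ instructions, while the exponent in the upper bound is $q-2$. The same dataset works for all $\eta\in[H,H^2]$, under arbitrary errors of size $\eta^{-6}$ per step.
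\item \textbf{The outcome is hard to predict.} At inverse-polynomial margin, GD can oscillate for exponentially many steps, and predicting its classifier is PSPACE-complete. At fixed margin, running GD is an essentially optimal way to predict it, assuming the strong exponential time hypothesis (SETH).
\item \textbf{Proof techniques.} We construct (i) a long walk along the normals of a cone that uses few distinct steps; (ii) an error-correcting cycle of three GD steps that follows this walk; and (iii) examples that make GD compute $\ln\eta$ in its second step, which cancels the stepsize from the later dynamics.
\end{itemize}

\paragraph{Notation.} Norms and inner products are Euclidean. Constants in $O$, $\Omega$, and $\Theta$ are absolute unless a parameter is declared fixed. We write $\z_i:=y_i\V x_i$ and $\varphi(x):=1/(1+e^x)$, so that $-\nabla L(\w)=\frac1n\sum_i\varphi(\ip{\z_i}{\w})\z_i$. Datasets are specified by the $\z_i$, and the labels may be chosen freely.

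\subsection{Related Work}

\paragraph{Logistic regression.} As $t\to\infty$, GD approaches the max-margin direction for small stepsizes \citep{soudry} and, on nondegenerate data, for all stepsizes \citep{wu23}. As $\eta\to\infty$ on a fixed dataset, it becomes a batch perceptron \citep{tyurin}, and \citet{musat} deduce that the unstable phase lasts $O(n\gamma^{-2})$ steps above a data-dependent stepsize. Both limits can be computed efficiently. Our results concern finite times and finite stepsizes.

The closest works are \citet{gong} and \citet{wen}. The levels of our walk mirror the nested intervals of the former. We share with the lower bound of the latter the idea of gaining one logarithmic factor per direction by repeating a shorter trajectory. Using an extra example to position the first iterate is also due to \citet{wen} and \citet{musat}.

\paragraph{Edge of stability.} Self-stabilization \citep{damian} and central flows \citep{cohen25} model oscillating trajectories by simpler ones. Large stepsizes can also produce cycles on nonseparable data \citep{meng} and chaos in matrix factorization \citep{liang}. The obstacle we identify is computational. In our instances, all sufficiently accurate runs converge and agree on the answer.

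\paragraph{Computational power of optimization algorithms.} The simplex method can take exponential time \citep{klee}, and predicting its path is PSPACE-complete for some pivot rules \citep{adler,fs}. \citet{crw} encoded polynomial-space computation in online gradient descent, where the examples are presented in a chosen order. \citet{welper} designed a loss on which GD traces a Turing machine. The complexity of GD has also been studied for objectives given by circuits \citep{fghs,true}. Here the algorithm is full-batch GD, the loss is \eqref{eq:loss}, and the margin is large enough to rule out long computations driven by classification mistakes.

\section{Main Results}\label{sec:main}

\begin{assumption}[Margin $\gamma$]\label{ass}
Every example satisfies $\norm{\z_i}\le1$, and some unit vector $\w_*$ satisfies $\ip{\z_i}{\w_*}\ge\gamma$ for all $i$.
\end{assumption}

\begin{definition}[Accurate trajectory]
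A sequence $(\w_t)_{t\ge0}$ is an \emph{accurate trajectory} with stepsize $\eta$ if $\norm{\w_0}\le\eta^{-6}$ and $\norm{\w_{t+1}-\w_t+\eta\nabla L(\w_t)}\le\eta^{-6}$ for all $t$. Its \emph{transition time} is $\tau:=\min\{t:L(\w_t)\le1/\eta\}$.
\end{definition}

Exact GD from zero is an accurate trajectory, and so is GD with each iterate rounded to $O(\ln(\eta d))$ fractional bits. For exact GD the loss is nonincreasing from step $\tau$ on \citep[Theorem~1]{wu24}. Suppose that $q:=\gamma^{-2}\ge3$ is an integer. Proposition~B.13 of \citet{gong}, with their parameter $h=q+1$, shows that for $\eta$ above a threshold polynomial in $q$ and $\ln n$, exact GD satisfies
\begin{equation}
\begin{aligned}
\tau&\le80q^2(q+1)\big(n+(q+1)\ln(4q)\big)\big(6q(q+1)\ln\eta\big)^{q-2}\\
&\le\bar\tau:=n(5q)^{2q}\lceil\log_2\eta\rceil^{q-2}.
\end{aligned}\label{eq:upper}
\end{equation}

\paragraph{Programs.} A \emph{program} $\Pi$ has finitely many registers, each with a finite set of values and an initial value, and a finite list of rules. A rule names at most four registers and gives a required value and a new value for each. It applies when all the required values are present, and it then writes the new ones. At most one rule may apply at each point of the run, and the program halts when none does. Let $T_\Pi\le\infty$ be the number of steps in the run. The size $|\Pi|$ is the number of rules plus the number of register--value pairs. One register is the output. It starts at $-1$, and $\Pi$ \emph{accepts} if it is ever set to $+1$, its only other value.

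A fixed Turing machine running on a given input in space $S$ is a program of size $O(S)$. It has one register for the state and head position, one for each tape cell, and the output register.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\Pi$ be a program, let $k\ge1$ and $B\ge2$ be integers, and let $H$ be a power of two with
\begin{equation}
\ln H\ge C_0\big(kB\ln(2k)+\ln|\Pi|\big).\label{eq:H}
\end{equation}
In time polynomial in $|\Pi|$ and $\ln H$, one can compute two datasets with $n=O(k^3|\Pi|\ln^2H)$, $d=O(|\Pi|+k^2B)$, and $O(\ln H)$-bit entries, such that the following hold for every real $\eta\in[H,H^2]$ and every accurate trajectory.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{The unstable phase.} The first dataset has margin $(k+6)^{-1/2}$. For an integer $T_*\ge B^k$ depending only on $k$ and $B$, and $T:=\min\{T_\Pi,T_*\}$,
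\[
\tau=3T+4 .
\]
For $0\le t\le T$, the iterate $\w_{3t+2}$ encodes the configuration of $\Pi$ after $t$ steps: each register--value pair has a fixed linear functional that is within $1/4$ of $1$ at $\w_{3t+2}$ if the register holds that value, and within $1/4$ of $0$ otherwise. Moreover, $L(\w_{3t+3})>L(\w_{3t+2})$, and all examples are classified correctly at steps $2,\dots,\tau$.
\item \textbf{The learned classifier.} The second dataset has margin $(k+30)^{-1/2}$. If $T_\Pi\le B^k$, then $\norm{\w_t/\eta-\V m}\le10^{-3}$ for all $3B^k+4\le t\le H$, where
\[
\V m:=\begin{cases}\frac1{16}(0,\dots,0,3,2)&\text{if $\Pi$ accepts},\\[2pt] \frac1{16}(0,\dots,0,3,0)&\text{otherwise}.\end{cases}
\]
\end{enumerate}
\end{theorem}

The two classifiers in part~(ii) are more than $33^\circ$ apart. Section~\ref{sec:analysis} proves the theorem, and Appendix~\ref{app:cor} derives the two corollaries below. The first is unconditional.

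\begin{corollary}[Transition time in finite precision]\label{cor:time}
There is an absolute constant $C$ such that, for every integer $q\ge7$ and every power of two $H$ with $\ln H\ge2Cq\ln q$, some dataset with margin $q^{-1/2}$, $n,d=O(q^3\ln^2H)$, and $O(\ln H)$-bit entries satisfies
\[
\tau\ge\Big(\frac{\ln H}{Cq\ln q}\Big)^{q-6}
\]
for every $\eta\in[H,H^2]$ and every accurate trajectory.
\end{corollary}

\paragraph{Parameter dependence.} For fixed $q$, exact GD on these datasets has a transition time between $\Omega((\ln\eta)^{q-6})$ and $O((\ln\eta)^q)$, by \eqref{eq:upper}. For the smallest admissible $H$, the dataset has polynomial size in $q$, and $\tau\ge2^{q-6}$. Hence GD with $\eta=1/\epsilon$ does not reach loss $\epsilon$ in time polynomial in the input length, $1/\gamma$, and $\ln(1/\epsilon)$. Drawing the stepsize at random from $[H,H^2]$ does not shorten the unstable phase.

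\begin{table}[t]
\centering\small
\caption{Transition time for a fixed margin $\gamma=q^{-1/2}$. In the second row, $n$ is fixed and $\gamma$ is sufficiently small in terms of $n$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
&Transition time&Data and stepsizes\\
\midrule
\citet{gong}&$O(n(\ln\eta)^{q-2})$&all data, all large $\eta$\\
\citet{wen}&$\Theta((\ln\eta)^{\min\{n,d\}-2})$&worst real-valued data for each $\eta$\\
\citet{musat}&$O(n)$&$\eta$ above a data-dependent threshold\\
\midrule
Corollary~\ref{cor:time}&$\Omega((\ln\eta)^{q-6})$, with rounding&one dataset for all $\eta\in[H,H^2]$\\
\bottomrule
\end{tabular}
\end{table}

We now define the problem \textsc{Predict}. Its input, of length $N$, consists of an integer $q\ge3$ in unary, a rational dataset with margin $q^{-1/2}$, an integer stepsize $\eta$ in binary, and a rational test vector $\V x$. We are promised that the cosine of the angle between $\w_{\bar\tau}$ and $\V x$ is at least $1/5$ on all accurate trajectories, or at most $-1/5$ on all of them. The task is to decide which. Thus we ask for the label of a test point far from the decision boundary, after the number of steps that \eqref{eq:upper} guarantees is enough for training.

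\begin{corollary}[Complexity of prediction]\label{cor:hard}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textsc{Predict} is PSPACE-complete. For some absolute $c>0$, approximating the transition time of exact GD within a factor $2^{N^c}$ is also PSPACE-hard, with $q$ again in unary.
\item For fixed $q$, running GD solves \textsc{Predict} in time $O((\ln\eta)^{q-2}N^{O(1)})$. Under SETH \citep{ip}, for all $\varepsilon,c>0$ and all sufficiently large fixed $q$, no algorithm solves it in time $O((\ln\eta)^{(1-\varepsilon)q}N^c)$.
\end{enumerate}
\end{corollary}

\paragraph{Comparisons with prior results.} Table~\ref{tab} lists the bounds on the transition time. The earlier results concern the duration of the unstable phase, whereas Corollary~\ref{cor:hard} constrains every method of analyzing it. For example, unless $\mathrm{NP}=\mathrm{PSPACE}$, the learned classifier cannot be approximately characterized by short, efficiently checkable certificates, such as the optimality conditions of a tractable regularized problem. The learning problem itself is easy on our data. The perceptron separates them in $q$ updates \citep{novikoff}, and adaptive stepsizes reach any target loss in $O(q)$ steps \citep{zhang}.

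\paragraph{Limitations.} These are worst-case results. They tolerate perturbations that are inverse polynomial in $\eta$, and we claim nothing for initializations of constant scale or for minibatch noise. The stepsize window cannot be unbounded, by \citet{musat}. The exponent of $\ln\eta$ is determined only up to an additive constant, and at fixed margin our sample size and dimension grow polylogarithmically with $\eta$.

\section{Analysis}\label{sec:analysis}

We first turn the program into a walk whose steps are selected by linear inequalities. We then build a sum of exponentials on which GD with unit stepsize follows the walk. Finally, we realize that sum as a logistic loss. Throughout,
\[
K:=16(k+30),\qquad R:=\lfloor H^{1/200}\rfloor .
\]
With $C_0$ large in \eqref{eq:H}, $R$ exceeds any given quantity of order $(K^{kB}|\Pi|\ln H)^{O(1)}$. In particular, it exceeds every absolute constant that we need, as well as $4K^2$, $\ln^2\eta$, $T+2$, $n$, $d$, and the norms of the vectors in Lemma~\ref{lem:walk}.

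\subsection{A clock inside a cone}

When one example dominates the gradient, GD moves along the inward normal of that example's halfspace. We therefore need a long walk along the inward normals of a cone. It must use few distinct steps, because each will require its own examples.

\begin{lemma}[Clock]\label{lem:clock}
There is a program with $O(k^3B^2)$ rules and $O(k^2B)$ register--value pairs that halts after $T_*$ steps, where $B^k\le T_*\le K^{O(kB)}$. There are also vectors $\V p_0,\dots,\V p_{T_*}\in\mathbb R^{k+1}$ and a vector $\V h_r$ for each rule $r$, all of norm at most $K^{O(kB)}$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\ip{\V h_r}{\V p_t}\ge0$ for all $r$ and $t$;
\item if $r$ applies at time $t$, then $\ip{\V h_r}{\V p_t}=0$ and $\V p_{t+1}=\V p_t+\V h_r$;
\item $\norm{\V h_r}\ge1$ and $\ip{\V h_r}{\V1}\ge(1-2/K)\norm{\V h_r}$.
\end{enumerate}
\end{lemma}

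\begin{proof}
\emph{The program.} The registers are a pointer $\pi\in\{0,\dots,k+1\}$ and levels $\ell_1,\dots,\ell_k\in\{0,\dots,k(B+1)\}$. We also use the constant $\ell_{k+1}:=k(B+1)$. Initially $\pi=0$ and $\ell_j=(j-1)(B+1)$. When $\pi=j\le k$, the program performs move $j$.
\begin{itemize}[nosep]
\item Move $0$ sets $\pi=1$.
\item Move $j\ge1$ adds $1$ to $\ell_j$ and, if $j\ge2$, subtracts $B$ from $\ell_{j-1}$. It then sets $\pi=j+1$ if $\ell_j=\ell_{j+1}$, and $\pi=0$ otherwise.
\end{itemize}
We claim that each gap $g_j:=\ell_{j+1}-\ell_j$, $1\le j\le k$, stays in $[0,B+1]$ and vanishes exactly when $\pi=j+1$. Move $0$ changes no gap. Move $j\ge1$ lowers the positive gap $g_j$ by one. If $j\ge2$, it raises $g_{j-1}$ from $0$ to $B+1$. If $j\ge3$, it directly follows move $j-1$, so it lowers $g_{j-2}$ from $B+1$ to $1$. The claim follows by induction. In particular, no level ever falls below its initial value.

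Each move $j\ge1$ increases $(\ell_k,\dots,\ell_1)$ lexicographically, so the run reaches $\pi=k+1$ and halts. It visits at most $(k+2)(2kB+1)^k$ configurations. If move $j$ occurs $N_j$ times, then $N_k=B+1$, and for $j\ge2$ the net change of $\ell_{j-1}$ is $N_{j-1}-BN_j\ge0$. Hence $T_*\ge N_1\ge B^k$.

Move $j$ is implemented by one rule for each assignment to the registers among $\ell_{j-1},\ell_j,\ell_{j+1}$. We include only assignments whose new values are in range and, for $j\ge2$, that satisfy $\ell_{j-1}=\ell_j$. This gives $O(k^3B^2)$ rules.

\emph{The vectors.} Put $\rho:=K^2+1$, $\kappa_1:=1$, and $\kappa_j:=1-\rho^{-B}$ for $j\ge2$. Define $\sigma_k:=1$ and $\sigma_{j-1}:=K\sigma_j/\sqrt{\kappa_j}$. Let $\ell_0$ stand for $\ell_1$ when $\pi=1$ and for $-\infty$ otherwise. Represent a configuration by $\V p:=(\sigma_j\rho^{\ell_j})_{j=0}^k$.

A rule for move $0$ adds $\V h_r:=\sigma_0\rho^{\ell_1}\V e_0$, for which (a)--(c) are immediate. A rule for move $j\ge1$ with required value $\ell_j=\ell$ adds
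\[
\V h_r:=\rho^\ell\big(K^2\sigma_j\V e_j-\kappa_j\sigma_{j-1}\V e_{j-1}\big).
\]
For any configuration of the run, with levels $\ell'_i$ and vector $\V p'$,
\[
\ip{\V h_r}{\V p'}=K^2\sigma_j^2\rho^\ell\big(\rho^{\ell'_j}-\rho^{\ell'_{j-1}}\big)\ge0,
\]
with equality when its pointer is $j$. This proves (a) and (b). The negative entry of $\V h_r$ is at most $1/K$ times the positive entry in magnitude, which gives (c).
\end{proof}

We attach $\Pi$ to this clock by a one-hot encoding, as in safe Petri nets \citep{cheng}. The added coordinates are orthogonal to the separator, so the size of $\Pi$ does not affect the margin.

\begin{lemma}[Walk]\label{lem:walk}
There are vectors $\V u_0,\dots,\V u_T,\V s_0$ of dimension $O(|\Pi|+k^2B)$ with $\norm{\V s_0}^2=k+1$, and $O(k^3B^2|\Pi|)$ pairs $(\V d_r,\theta_r)$ with
\[
|\theta_r|\le8,\qquad\norm{\V d_r}\ge4K,\qquad\ip{\V d_r}{\V s_0}\ge(1-3/K)\norm{\V d_r},
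\]
such that the following holds. Each $t<T$ has an index $r_t$ with $\ip{\V d_{r_t}}{\V u_t}=\theta_{r_t}$ and $\V u_{t+1}=\V u_t+\V d_{r_t}$. All other pairs $(r,t)$ with $t\le T$ satisfy $\ip{\V d_r}{\V u_t}\ge\theta_r+1$. All these vectors have norm at most $(K^{kB}|\Pi|)^{O(1)}$.
\end{lemma}

\begin{proof}
Run $\Pi$ and the clock together by pairing every rule of one with every rule of the other. The joint run halts after $T$ steps, and each rule names at most eight registers. Append a parity bit to every register. Replace each rule by at most $2^8$ versions, one for each parity pattern, each of which flips the parities of all registers it names. Every new value now differs from the corresponding required value.

Let $\boldsymbol\chi_t$ be the indicator vector of the register--value pairs present at time $t$. Let $\boldsymbol\Delta_r$ be the indicator of the new pairs of rule $r$ minus that of its required pairs, so $\norm{\boldsymbol\Delta_r}\le4$. Let $-\theta_r$ be the number of registers it names. Then $\ip{\boldsymbol\Delta_r}{\boldsymbol\chi_t}$ equals $\theta_r$ if $r$ applies, and is at least $\theta_r+1$ otherwise. Set
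\[
\V u_t:=(\boldsymbol\chi_t,4K\V p_t),\qquad\V d_r:=(\boldsymbol\Delta_r,4K\V h_r),\qquad\V s_0:=(\V0,\V1),
\]
where $\V h_r$ belongs to the clock part of $r$. The claims follow from Lemma~\ref{lem:clock} and $\norm{\V d_r}\le4K(1+1/K)\norm{\V h_r}$.
\end{proof}

\subsection{An error-correcting cycle of three steps}\label{sec:cycle}

A single exponential could produce each step of the walk, but its errors would be amplified at every step. We prevent this with two more coordinates. Write $\V v=(\V u,\alpha,\beta)$, let $\V s:=(\V s_0,1,1)$, and put
\[
\V n_r:=\frac{\V d_r}{\norm{\V d_r}},\qquad s_r:=\frac{\ip{\V d_r}{\V u}-R^8\theta_r}{\norm{\V d_r}},\qquad\omega:=1+e^{-1}.
\]
The intended trajectory consists of the \emph{stations}
\begin{align*}
\V v_{3t}&:=(R^8\V u_t,\ 0,\ 0),\\
\V v_{3t+1}&:=(R^8\V u_t+\V n_{r_t},\ 2R^3,\ 1),\\
\V v_{3t+2}&:=(R^8\V u_t+\omega\V n_{r_t},\ R^3,\ R^5),
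\end{align*}
for $0\le t\le T$, with $\V n_{r_T}:=\V0$. Let $\V g:=(-R^3,R^5-\omega)$, and define
\begin{gather*}
D_r:=R^8\norm{\V d_r}-\omega-e^{-\omega},\qquad G_r:=\sqrt{D_r^2+R^{10}},\qquad\nu_r:=R^3/\sqrt{G_r},\\
\phi_r:=\big(D_r(s_r-\omega)-R^5(\beta-R^5)\big)/G_r .
\end{gather*}
Then $R^8\le D_r\le G_r\le2R^9$ and $\nu_r\le1/R$. The gradient $\nabla\phi_r=(D_r\V n_r-R^5\V e_\beta)/G_r$ is a unit vector orthogonal to $\V e_\alpha$. Our objective is
\begin{equation}
F:=P+Q+e^{-\beta}+\sum_r\big(e^{-s_r}+M_r^++M_r^-\big),\label{eq:F}
\end{equation}
where
\begin{gather*}
P:=2R^3e^{-\alpha},\qquad Q:=\norm{\V g}\exp\Big(-\frac{\ip{\V g}{(\alpha-2R^3,\beta-1)}}{\norm{\V g}}\Big),\\
M_r^\pm:=\frac{G_r(1\mp\nu_r)}2\exp\Big(-\frac{\phi_r}{1\mp\nu_r}\mp\frac{\alpha-R^3}{\sqrt{G_r}}\Big).
\end{gather*}
The term $P$ triggers $Q$, which triggers the pair $M_r^\pm$ of the applicable rule. That pair performs the rule and resets $\alpha$ and $\beta$. The remaining terms correct errors. With $r=r_t$, the \emph{active} terms are
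\[
e^{-s_r},\,e^{-\beta},\,P\ \text{ at }\V v_{3t};\qquad e^{-s_r},\,e^{-\beta},\,Q\ \text{ at }\V v_{3t+1};\qquad e^{-s_r},\,M_r^\pm\ \text{ at }\V v_{3t+2}.
\]
For $t=T$ we omit the terms indexed by $r$. Let $F_j$ be the sum of the terms active at $\V v_j$.

\begin{lemma}[The exact cycle]\label{lem:cycle}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Each term of $F$ has the form $\exp(-\ip{\V a_i}{\V v}-b_i)$ with $\norm{\V a_i}\le1+1/K$, $\ip{\V a_i}{\V s}\ge1-4/K$, and $|b_i|\le R^9$.
\item $\V v_{j+1}=\V v_j-\nabla F_j(\V v_j)$ for $j<3T+2$.
\item $F-F_j\le e^{-R/4}$ within distance one of $\V v_j$. On this ball, $F=\Theta(R^3)$ if $j=3t$, $F=\Theta(R^5)$ if $j=3t+1$, and $F=\Theta(G_{r_t})$ if $j=3t+2$ with $t<T$. If $j=3T+2$, then $F\le e^{-R/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $\V a_i$ is within $2/R$ of $\V e_\alpha$, $\V e_\beta$, or some $\V n_r$. The first two bounds follow from Lemma~\ref{lem:walk} and $\norm{\V s}\le K$. The third follows by evaluating the term at $\V0$, where $|s_r|\le2R^8/K$.

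(b) Write $r=r_t$. At $\V v_{3t}$ we have $s_r=0$, and the update is $\V n_r+\V e_\beta+2R^3\V e_\alpha$. At $\V v_{3t+1}$ it is $e^{-1}(\V n_r+\V e_\beta)+(\V0,\V g)$. At $\V v_{3t+2}$ both exponents in $M_r^\pm$ vanish, and the update is
\[
e^{-\omega}\V n_r+G_r\nabla\phi_r-\nu_r\sqrt{G_r}\,\V e_\alpha=(R^8\norm{\V d_r}-\omega)\V n_r-R^5\V e_\beta-R^3\V e_\alpha .
\]
Each of these leads to the next station.

(c) Consider the three stations of round $t$. At all of them $\beta\le R^5$ and $|\alpha-R^3|/\sqrt{G_r}\le1$ for every $r$.
\begin{itemize}[nosep]
\item If $r$ is not applied at time $t$, then $s_r\ge R^7-2$ by Lemma~\ref{lem:walk}, so $\phi_r\ge(R^7-4)/2$.
\item If $r=r_t$, then at the first two stations $\phi_r\ge-2+R^5(R^5-1)/(2R^9)\ge R/2-3$.
\item At the first and third stations, the inner product in $Q$ is at least $R^6$, while $\norm{\V g}\le2R^5$.
\item Where $P$ is inactive, $\alpha\ge R^3$. Where $e^{-\beta}$ is inactive, $\beta=R^5$.
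\end{itemize}
Thus each of the at most $R$ inactive terms is at most $2R^9e^{-R/3}$. A displacement of length one changes any term by a factor of at most $e^2$. This bounds $F-F_j$, and the other claims follow from the values of the active terms.
\end{proof}

The next lemma is the central step. A round amplifies fresh errors by a large factor, but only in directions that are corrected before they are read again.

\begin{lemma}[Errors add up instead of multiplying]\label{lem:shadow}
Let $\delta:=R^{-50}$ and $J\le3T+2$. Suppose that $\norm{\tilde{\V v}_0-\V v_0}\le\delta$ and $\norm{\tilde{\V v}_{j+1}-\tilde{\V v}_j+\nabla F(\tilde{\V v}_j)}\le\delta$ for $j<J$. Then $\norm{\tilde{\V v}_j-\V v_j}\le R^{19}\delta$ for all $j\le J$.
\end{lemma}

\begin{proof}
Let $\V E_j:=\tilde{\V v}_j-\V v_j$ and $\V A_j:=\nabla^2F_j(\V v_j)$. The third derivative of $F_j$ has norm $O(R^9)$ within distance one of $\V v_j$. As long as $\norm{\V E_j}\le R^{19}\delta$, Lemma~\ref{lem:cycle} and Taylor's theorem give
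\begin{equation}
\norm{\V E_{j+1}-(\V I-\V A_j)\V E_j}\le\delta+2e^{-R/4}+O(R^{47}\delta^2)\le2\delta.\label{eq:lin}
\end{equation}
In round $t$, with $r=r_t$, the first and third Hessians are
\begin{align}
\V A_{3t}&=\V n_r\V n_r^\top+\V e_\beta\V e_\beta^\top+2R^3\V e_\alpha\V e_\alpha^\top,\label{eq:A0}\\
\V A_{3t+2}&=e^{-\omega}\V n_r\V n_r^\top+\frac{G_r}{1-\nu_r^2}\nabla\phi_r\nabla\phi_r^\top+\V e_\alpha\V e_\alpha^\top\qquad(t<T).\label{eq:A2}
\end{align}
In \eqref{eq:A2}, the mixed terms of $M_r^+$ and $M_r^-$ have coefficients $\pm\sqrt{G_r}/2$ and cancel. All three Hessians of the round have range in $\mathcal V:=\operatorname{span}\{\V n_r,\V e_\alpha,\V e_\beta\}$ and vanish on $\mathcal V^\perp$.

Suppose that $|\ip{\V E_{3t}}{\V e_\alpha}|\le2\delta$, as holds for $t=0$. By \eqref{eq:A0}, the matrix $\V I-\V A_{3t}$ annihilates $\V n_r$ and $\V e_\beta$. So by \eqref{eq:lin}, the $\mathcal V$-component of $\V E_{3t+1}$ is $O(R^3\delta)$, whatever the other components of $\V E_{3t}$ were. The next two Hessians have norms $O(R^5)$ and $O(R^9)$, so the $\mathcal V$-components of $\V E_{3t+2}$ and $\V E_{3t+3}$ are $O(R^8\delta)$ and $O(R^{17}\delta)$. The $\mathcal V^\perp$-component changes by at most $2\delta$ per step. Hence
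\[
\norm{\V E_j}\le\norm{\V E_{3t}}+R^{18}\delta\qquad(3t<j\le\min\{3t+3,J\}).
\]
By \eqref{eq:A2}, $\V e_\alpha^\top(\V I-\V A_{3t+2})=\V0$. Therefore $|\ip{\V E_{3t+3}}{\V e_\alpha}|\le2\delta$, and the argument repeats. By induction every error is at most $\delta+(T+1)R^{18}\delta\le R^{19}\delta$, which also justifies each use of \eqref{eq:lin}.
\end{proof}

\subsection{One dataset for all stepsizes}

For a large positive margin $m$, an example enters the update with coefficient about $(\eta/n)e^{-m}$. To reproduce $F$ for every $\eta$, we must add $\ln\eta$ to every margin. GD can compute this number for us. Let $h:=(\ln2)/\log_2H$, and let $\mu_j$ range over the $O(\ln^2H)$ numbers $e^{jh}$, $j\in\mathbb Z$, that lie in $[H^{-3},H^{-0.9}]$.

\begin{lemma}[Calibration]\label{lem:quad}
Uniformly over $\eta\in[H,H^2]$,
\begin{align*}
\frac h{\ln2}\sum_j\mu_j\eta\,\varphi(\mu_j\eta)&=1+O(\ln^2H/H),\\
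-\frac h{\ln2}\sum_j\ln(\sqrt2\mu_j)\,\mu_j\eta\,\varphi(\mu_j\eta)&=\ln\eta+O(\ln^2H/H).
\end{align*}
\end{lemma}

This is the trapezoidal rule on a logarithmic grid, a standard way to build exponential sums \citep{beylkin}. Appendix~\ref{app:quad} gives the proof.

\paragraph{The datasets.} Add five coordinates to $\V v$, with unit vectors $\V f_1,\dots,\V f_5$. Let $n'$ be the number of terms of $F$ plus the number of $\mu_j$ plus one, and put $n_0:=K^2n'$, $\lambda:=1+2/K$, and $W:=\sqrt H\ge R^{100}$. For the first dataset let $n:=n'+n_0$ and $\varsigma:=1/\lambda$. For the second let $n:=n'+2n_0$ and $\varsigma:=3/4$. Define
\[
\varrho:=\frac{\varsigma n_0}{2n},\qquad\boldsymbol\xi:=H^{-0.4}\V f_2+\varrho\V f_4,\qquad\V t_1:=\lambda\V v_0+W\V f_1,\qquad\V t_2:=W\V f_2 .
\]
Note that $0.18\le\varrho\le0.5$. There are four kinds of examples.
\begin{enumerate}[leftmargin=*]
\item Each term of $F$ gives a \emph{working example}
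\[
\z_i:=\V a_i/\lambda+W^{-1}\big((b_i-\ln(n\lambda^2))\V f_1+\V f_2\big).
\]
\item Each $\mu_j$ gives a \emph{calibration example} $\V f_3/\lambda+\V c_j+\zeta_j\V f_4$, where
\[
\V c_j:=\frac{nh\mu_j}{\ln2}\big(\V t_1-\ln(\sqrt2\mu_j)\V t_2\big)
\]
and $\zeta_j$ makes its inner product with $\boldsymbol\xi$ equal to $\mu_j$. One more calibration example is defined in the same way from $\mu_j:=0$ and $\V c_j:=-2nH^{-0.4}\V f_2$. In all cases $\norm{\V c_j}=O(nH^{-0.4})\le H^{-0.3}$ and $\zeta_j=O(H^{-0.7})$.
\item Only the second dataset has $n_0$ copies of the \emph{output example}
\[
\z_{\rm out}:=\V f_5/4-\V o/R+\V f_2/W.
\]
The unit vector $\V o$ has entries $\pm1/2$ on the four one-hot coordinates of the output register, with the sign of the output value.
\item There are $n_0$ copies of a \emph{setup example} $\z_0$, chosen so that all $n$ examples sum to $2n\boldsymbol\xi$.
\end{enumerate}
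The setup example is within $2/K^2$ of $\V f_4/\lambda$ in the first dataset, and within $2/K^2$ of $(3\V f_4-\V f_5)/4$ in the second. Finally, round every example to a dyadic vector with error at most $H^{-6}$ in norm, keeping zero entries zero. The formulas involve only the rules and the initial configuration, not the run. The datasets can therefore be computed in the time claimed in Theorem~\ref{thm:main}, and they have the claimed size because $kB\le\ln H$.

\begin{lemma}[Margin and first two steps]\label{lem:start}
The datasets satisfy Assumption~\ref{ass} with the margins in Theorem~\ref{thm:main}. For $\eta\in[H,H^2]$, every accurate trajectory has $L(\w_0),L(\w_1)>1/\eta$ and
\[
\w_2=\V t_1+(\ln\eta)\V t_2+x_3\V f_3+x_4\V f_4+O(H^{-0.4}),
\]
where $\eta/(3n)\le x_3\le\eta/K^2$ and $x_4=\varrho\eta+O(\eta H^{-0.7})$.
\end{lemma}

\begin{proof}
Before rounding, every example has norm at most $1-1/(2K)$. Use the separators $\V s+\V f_3+\V f_4$ and $\V s+\V f_3+3\V f_4+4\V f_5$, whose squared norms are $k+5$ and $k+29$. By Lemma~\ref{lem:cycle}(a) and the descriptions above, each rounded example has inner product at least $1-8/K$ with its separator. Since $(1-8/K)^2\ge1-1/(k+30)$, the margins follow.

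First consider exact GD on the unrounded data, for which $\w_1=\eta\boldsymbol\xi$. At this point the working and output examples have margin $\eta H^{-0.9}\ge H^{0.1}$, and the setup example has margin at least $\eta/10$. Their contribution to the next step is at most $\eta e^{-H^{0.1}}$. Calibration example $j$ has coefficient $(\eta/n)\varphi(\mu_j\eta)$. The one with $\mu_j=0$ cancels the $\V f_2$-component of $\w_1$ and adds $\eta/(2n\lambda)$ to the $\V f_3$-coordinate. By Lemma~\ref{lem:quad}, the other vectors $\V c_j$ contribute $\V t_1+(\ln\eta)\V t_2+O(W\ln^2H/H)$. The calibration coefficients sum to at most $\eta n'/n\le\eta/K^2$, which gives the remaining bounds on $x_3$ and $x_4$.

The GD map is $\eta$-Lipschitz, and rounding the data changes $\nabla L(\w)$ by at most $H^{-6}(1+\norm\w/4)$. An accurate trajectory on the rounded data therefore deviates by at most $3\eta H^{-6}$ at step one and $5\eta^2H^{-6}\le5H^{-2}$ at step two. At steps zero and one some margin is at most $1$, so the loss is at least $1/(4n)>1/\eta$.
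\end{proof}

\subsection{Completing the proof}

Call an example \emph{idle} at $\w$ if its margin is at least $R$. All idle examples together contribute at most $\eta e^{-R}\le\eta^{-6}$ to a step, and at most that much to $\eta L$. Call $\w$ \emph{regular} if its $\V v$-block is $\lambda\tilde{\V v}$ with $\tilde{\V v}$ within distance one of a station, and each of its last five coordinates is within one of that of $\w_2$.

Let $\w$ be regular. Then $\norm\w\le\eta$. The setup example has margin at least $\eta/10$, and each calibration example has margin at least $\eta/(5n)-3\eta H^{-0.3}$, so these are idle. Working example $i$ has margin
\[
m_i=\ip{\V a_i}{\tilde{\V v}}+b_i+\ln\frac{\eta}{n\lambda^2}+O(R^9/W).
\]
By Lemma~\ref{lem:cycle}(c), $e^{-m_i}=O(R^{10}/\eta)=O(R^{-190})$. Hence $m_i>0$, and both $(\eta/n)\varphi(m_i)$ and $(\eta/n)\ln(1+e^{-m_i})$ equal
\[
\big(1+O(R^{-91})\big)\lambda^2\exp(-\ip{\V a_i}{\tilde{\V v}}-b_i).
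\]
Suppose that the output example is absent or idle. Since $F=O(R^9)$, an accurate step from $\w$ changes $\tilde{\V v}$ by
\begin{equation}
-\nabla F(\tilde{\V v})+O(R^{-82}),\label{eq:step}
\end{equation}
and it changes each of the last five coordinates by $O(R^{18}/W)=O(R^{-82})$. Moreover,
\begin{equation}
\eta L(\w)=\big(1+O(R^{-91})\big)\lambda^2F(\tilde{\V v})+O(\eta^{-6}).\label{eq:value}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\lambda\tilde{\V v}_j$ be the $\V v$-block of $\w_{j+2}$. We prove two statements by induction on $J\le3T+2$. The hypotheses of Lemma~\ref{lem:shadow} hold up to $J$, and each of the last five coordinates of $\w_{J+2}$ is within $J\delta$ of that of $\w_2$. For $J=0$, this follows from Lemma~\ref{lem:start} and $H^{-0.4}\le R^{-80}$. If the statements hold for $J$, then $\w_{J+2}$ is regular by Lemma~\ref{lem:shadow}, and the one-step estimates around \eqref{eq:step} give them for $J+1$.

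Thus $\w_2,\dots,\w_{3T+4}$ are regular and classify all examples correctly. By \eqref{eq:value} and Lemma~\ref{lem:cycle}(c), the loss exceeds $1/\eta$ at steps $2,\dots,3T+3$ and is below $1/\eta$ at step $3T+4$. Together with Lemma~\ref{lem:start}, this gives $\tau=3T+4$. From step $3t+2$ to step $3t+3$, the loss grows by a factor $\Theta(R^2)$. Finally, the one-hot block of $\w_{3t+2}$ is within distance one of $\lambda R^8\boldsymbol\chi_t$. To read a register--value pair, add its two parity coordinates and divide by $\lambda R^8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Here $T=T_\Pi\le B^k$. At a regular point in a round with output value $\pm1$, the output example has margin $\mp\lambda R^7/2+O(\ln\eta)$. It is idle while the output is $-1$, so the induction of part~(i) applies until the output changes. Put $\Delta:=\eta/K^2$. Since $|n_0/n-1/2|\le1/(4K^2)$, every regular point is within $2\Delta$ of $(3\eta/16)\V f_4$.

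\emph{Suppose that $\Pi$ does not accept.} Every point within distance $1/2$ of $\w_{3T+4}$ is regular and has $\eta L=O(\eta^{-6})$, by \eqref{eq:value} and Lemma~\ref{lem:cycle}(c). Since $\norm{\nabla L}\le L$, steps from such points have length $O(\eta^{-6})$. The trajectory stays in this ball through step $H$, which proves the claim.

\emph{Suppose that $\Pi$ accepts,} first doing so after $t$ steps. The output example has margin below $-R$ at $\w_{3t+2}$. With $t_0:=3t+3$,
\[
\w_{t_0}=\w_{3t+2}+(\eta n_0/n)\z_{\rm out}+O(R^9).
\]
Hence $\norm{\w_{t_0}-\eta\V m}\le3\Delta$, and every working example has margin at least $-2\eta/R\ge-\Delta/2$ at $\w_{t_0}$. The working examples may now leave their cycle. We bound their effect by a comparator argument in the style of \citet{wu24}. Let $\V c:=\w_{t_0}+4\Delta\V s$, where each of them has margin at least $3\Delta$. We claim that for $t_0\le j\le H$,
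\begin{equation}
\norm{\w_j-\V c}\le4\Delta\norm{\V s}+2(j-t_0)\eta^{-6},\qquad|\ip{\w_j-\w_{t_0}}{\V f_3}|\le2(j-t_0)\eta^{-6}.\label{eq:trap}
\end{equation}
Since $\norm{\V s}\le\sqrt K/4$ and $K\ge496$, the first bound implies $\norm{\w_j-\eta\V m}\le10^{-3}\eta$, as required.

Assume \eqref{eq:trap} at step $j$. The setup and output examples then have margin at least $\eta/50$. The $\V f_3$-coordinate is at least $\eta/(4n)$, so the calibration examples are idle as well. Working examples with margin at least $\Delta$ are also idle. The other working examples have total coefficient $S\le\eta n'/n\le\Delta$, and each satisfies $\ip{\z_i}{\w_j-\V c}\le-2\Delta$. Their update changes the squared distance to $\V c$ by at most $-4\Delta S+S^2\le0$, and it has no $\V f_3$-component. The idle examples and the step error add a vector of norm at most $2\eta^{-6}$. This gives \eqref{eq:trap} at step $j+1$.
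\end{proof}

\section{Conclusion}

The unstable phase of GD for separable logistic regression can carry out arbitrary computations, in finite precision and across a wide window of stepsizes. The margin determines their possible length, up to an additive constant in the exponent of $\ln\eta$. Under standard complexity assumptions, an efficient theory of the outcome must therefore use more about the data or the algorithm than separability with a margin. It remains open to find the exact exponent in finite precision, and the amount of random noise that makes the outcome predictable.

\subsection*{AI use statement}
An AI system produced the results and the text. The proofs have not been formally verified or tested numerically.

\begin{thebibliography}{99}\small
\bibitem[Adler et~al.(2014)]{adler} I.~Adler, C.~Papadimitriou, and A.~Rubinstein. On simplex pivoting rules and complexity theory. \emph{IPCO}, 2014.
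\bibitem[arXiv:2612.45146(2026)]{true} The true complexity of gradient descent. Preprint, arXiv:2612.45146.
\bibitem[Beylkin and Monz\'on(2010)]{beylkin} G.~Beylkin and L.~Monz\'on. Approximation by exponential sums revisited. \emph{Appl. Comput. Harmon. Anal.}, 28, 2010.
\bibitem[Chatziafratis et~al.(2019)]{crw} V.~Chatziafratis, T.~Roughgarden, and J.~R. Wang. On the computational power of online gradient descent. \emph{COLT}, 2019.
\bibitem[Cheng et~al.(1995)]{cheng} A.~Cheng, J.~Esparza, and J.~Palsberg. Complexity results for 1-safe nets. \emph{Theoret. Comput. Sci.}, 147, 1995.
\bibitem[Cohen et~al.(2021)]{cohen21} J.~Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem[Cohen et~al.(2025)]{cohen25} J.~Cohen, A.~Damian, A.~Talwalkar, J.~Z. Kolter, and J.~D. Lee. Understanding optimization in deep learning with central flows. \emph{ICLR}, 2025.
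\bibitem[Crawshaw and Liu(2026)]{crawshaw} M.~Crawshaw and M.~Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.
\bibitem[Damian et~al.(2023)]{damian} A.~Damian, E.~Nichani, and J.~D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.
\bibitem[Fearnley and Savani(2015)]{fs} J.~Fearnley and R.~Savani. The complexity of the simplex method. \emph{STOC}, 2015.
\bibitem[Fearnley et~al.(2021)]{fghs} J.~Fearnley, P.~Goldberg, A.~Hollender, and R.~Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. \emph{STOC}, 2021.
\bibitem[Gong and Li(2026)]{gong} X.~Gong and A.~Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
\bibitem[Impagliazzo and Paturi(2001)]{ip} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 62, 2001.
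\bibitem[Klee and Minty(1972)]{klee} V.~Klee and G.~J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, 1972.
\bibitem[Liang and Mont\'ufar(2026)]{liang} S.~Liang and G.~Mont\'ufar. Gradient descent with large step sizes: Chaos and fractal convergence region. \emph{ICLR}, 2026.
\bibitem[Meng et~al.(2024)]{meng} S.~Y. Meng, A.~Orvieto, D.~Y. Cao, and C.~De~Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.
\bibitem[Musat and Boumal(2026)]{musat} A.-A. Musat and N.~Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.
\bibitem[Novikoff(1962)]{novikoff} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem[Soudry et~al.(2018)]{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
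\bibitem[Trefethen and Weideman(2014)]{tw} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Review}, 56, 2014.
\bibitem[Tyurin(2025)]{tyurin} A.~Tyurin. From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. \emph{AAAI}, 2025.
\bibitem[Welper(2020)]{welper} G.~Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.
\bibitem[Wen et~al.(2026)]{wen} H.~Wen, K.~Wen, and J.~Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.
\bibitem[Wu et~al.(2023)]{wu23} J.~Wu, V.~Braverman, and J.~D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}, 2023.
\bibitem[Wu et~al.(2024)]{wu24} J.~Wu, P.~L. Bartlett, M.~Telgarsky, and B.~Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.
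\bibitem[Zhang et~al.(2025)]{zhang} R.~Zhang, J.~Wu, L.~Lin, and P.~L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Let $\Pi$ flip one bit forever, and take $k:=q-6$ and $B:=\lceil\ln H/(Cq\ln q)\rceil\ge2$. For large $C$, condition \eqref{eq:H} holds. Theorem~\ref{thm:main}(i) gives $\tau>T_*\ge B^k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
\emph{Upper bounds.} Compute an accurate trajectory for $\bar\tau$ steps. Since $\norm{\nabla L}\le1$, the iterates have norm $O(\eta\bar\tau)$. They and the step counter need $N^{O(1)}$ bits, and each step takes time $N^{O(1)}$. By the promise, the sign of $\ip{\w_{\bar\tau}}{\V x}$ is the answer. This gives membership in PSPACE and the running time in~(ii).

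\emph{The reduction.} Let $\Pi$ halt within $B^k$ steps, and let $H$ be the smallest power of two for which $\log_2H\ge\lceil C_0\rceil(kB\lceil\log_2(2k)\rceil+\lceil\log_2|\Pi|\rceil)$. Then \eqref{eq:H} holds. Take the second dataset, $q:=k+30$, any integer $\eta\in[H,H^2]$, and $\V x:=(0,\dots,0,-1,3)$. Since $\log_2\eta\ge B$, we have $\bar\tau\ge3B^k+4$. For large $C_0$ we also have
\[
\ln\bar\tau\le\ln n+2q\ln(5q)+q\ln(2\log_2H)\le\ln H.
\]
So Theorem~\ref{thm:main}(ii) applies at step $\bar\tau$. The cosine of the angle between $\V x$ and $\V m$ is $3/\sqrt{130}>0.26$ if $\Pi$ accepts, and $-1/\sqrt{10}<-0.31$ otherwise. Perturbing $\V m$ by $10^{-3}$ changes it by less than $0.02$. The promise therefore holds, and the answer tells whether $\Pi$ accepts.

\emph{Part (i).} A machine deciding a language in PSPACE halts within $2^k$ steps, for some $k$ polynomial in the input length. With $B=2$, the reduction runs in polynomial time.

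For the transition time, modify the machine to loop forever when it rejects. Choose a polynomially bounded even $k\ge|\Pi|$ such that accepting runs take at most $2^{k/2}$ steps, and use the first dataset with $B=2$. Then $\tau\le3\cdot2^{k/2}+4$ if the machine accepts, and $\tau\ge3\cdot2^k$ otherwise. Since $N=k^{O(1)}$, an approximation within a factor $2^{N^c}$ separates these cases for a small absolute $c$ and all large $k$.

\emph{Part (ii).} SETH states that there is no $\varepsilon'>0$ for which satisfiability on $v$ variables can be decided in time $O(2^{(1-\varepsilon')v})$ for every fixed clause width. For a fixed width, exhaustive search is a program of size $\operatorname{poly}(v)$ that halts within $2^v\operatorname{poly}(v)$ steps. Fix $q$, put $k:=q-30$, and choose $B=2^{v/k}\operatorname{poly}(v)$ so that $B^k$ exceeds this running time. Then $\ln\eta\le B\operatorname{poly}(v)$ and $N\le B^4\operatorname{poly}(v)$. The reduction takes time $B^{O(1)}\operatorname{poly}(v)$, with an absolute constant in the exponent of $B$. We may assume $\varepsilon<1$. An algorithm as in~(ii) would decide satisfiability in time
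\[
2^{v\,((1-\varepsilon)q+4c+O(1))/(q-30)}\operatorname{poly}(v).
\]
Once $q$ is large in terms of $\varepsilon$ and $c$, this is $O(2^{(1-\varepsilon/2)v})$ for every clause width, contradicting SETH.
\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}\label{app:quad}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
We use the following error bound \citep[Theorem~5.1]{tw}. Suppose that $f$ is analytic in the strip $|\operatorname{Im}x|<1$, tends to zero uniformly as $|x|\to\infty$ in the strip, and has $L^1$ norm at most $M$ on each horizontal line in it. Then
\[
\Big|h\sum_{j\in\mathbb Z}f(jh)-\int_{\mathbb R}f\Big|\le\frac{2M}{e^{2\pi/h}-1}.
\]
Let $\psi(x):=e^x\varphi(e^x)$. In the strip, $\operatorname{Re}e^x\ge|e^x|/2$. The poles of $\varphi$ are the odd multiples of $i\pi$, which lie outside this closed sector. Hence $|\psi(x)|=O(|e^x|\exp(-|e^x|/2))$, and the bound applies with $M=O(1)$ to all real translates of $\psi(x)$ and $x\psi(x)$.

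The classical identity $\int_0^\infty u^{s-1}\varphi(u)\,du=(1-2^{1-s})\Gamma(s)\zeta(s)$ and its derivative at $s=1$ give
\[
\int_{\mathbb R}\psi(x)\,dx=\ln2,\qquad\int_{\mathbb R}x\psi(x)\,dx=-\tfrac12\ln^22 .
\]
Put $x_j:=jh+\ln\eta$, so that $\psi(x_j)=\mu_j\eta\,\varphi(\mu_j\eta)$. The discretization error is $O(e^{-2\pi/h})=O(1/H)$. The omitted indices have $x_j\le-\ln H$ or $x_j\ge0.1\ln H$, and they contribute $O(\ln H/H)$ to either sum. Summing over the retained indices,
\[
h\sum_j\psi(x_j)=\ln2+O(\ln H/H),\qquad h\sum_j\big(x_j+\tfrac12\ln2\big)\psi(x_j)=O(\ln H/H).
\]
The first identity gives the first claim. The second claim follows from both identities, because $-\ln(\sqrt2\mu_j)=\ln\eta-(x_j+\frac12\ln2)$ and $\ln\eta\le2\ln H$.
\end{proof}

\end{document}
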